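\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,booktabs,tabularx}
\usepackage[noadjust]{cite}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Counting Proof of the Entropy/Length Profile Bound for Code Conversion in the Merge Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A merge conversion combines several stored codewords into one, keeping some symbols and computing the others from symbols that it reads. For bijective conversions with fixed read and unchanged positions, Ge, Cai, and Tang bounded the number of symbols read from each initial code in terms of the entropy/length profile (ELP) of the final code. Their theorem allows nonlinear codes and nonintegral dimensions. This paper gives a short proof of the full theorem. The inequality follows by counting the words in one projection of the final code, with no subcodes, averaging, or optimization over entropy levels. The accompanying identity, which evaluates that optimization, follows from one inequality for the ELP and an explicit maximizer. Counting also yields their ELP bounds on unchanged symbols, as well as a read bound that is never weaker than theirs and is stronger by an unbounded amount on a family of nonlinear codes.
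\end{abstract}

\section{Introduction}\label{sec:intro}

The redundancy that a storage system needs depends on the reliability of its devices, which varies during their lifetime \cite{kadekodi}. It is therefore useful to move data from one erasure code to another at low cost. Maturana and Rashmi formalized this task through convertible codes \cite{MR22}. In the merge regime, $t$ initial codewords become one final codeword. One wants to leave many symbols unchanged and to read few.

Limits on these two quantities were first obtained for particular families, including MDS codes \cite{MR22,GCTmds} and locally repairable codes \cite{kong}. Gruica, Jany, and Kruglik \cite{GJK} treated all scalar linear codes by means of generalized Hamming weights (GHWs) \cite{wei}. They set all inputs but one to zero and estimate the dimension of a projection of the resulting subcode. More recently, Ge, Gruica, Cai, Tang, and Kruglik \cite{GGCTKa,GGCTKb} obtained bandwidth bounds for linear conversions from a cut-set inequality. Their work includes a short derivation of the linear read bound, which passes through the same subcode.

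Ge, Cai, and Tang \cite{GCT} removed the linearity assumption, using the entropy/length profile (ELP) $h_j$ of Reuven and Be'ery \cite{RB}. Consider a bijective conversion that reads a fixed set $\mathcal R_i$ and keeps a fixed set $\mathcal U_i$ of coordinates of the $i$th initial code, whose size is $q^{k_i}$. Their main result, \cite[Theorem~2]{GCT}, states that
\begin{equation}\label{eq:intro}
 |\mathcal R_i|\ge\max\bigl\{0,\lceil k_i-h_{|\mathcal U_i|}(\mathcal C_F)\rceil\bigr\},
\end{equation}
where $\mathcal C_F$ is the final code. It also identifies the right side with the best of a family of bounds indexed by a real entropy level.

The linear argument does not carry over directly, because a subcode of a nonlinear code can have a larger ELP than the code itself \cite[Example~1]{GCT}. The proof in \cite{GCT} therefore partitions $\mathcal C_F$ into subcodes, one for each value of the other $t-1$ inputs. For every entropy level, it selects a subset of $\mathcal U_i$, estimates a conditional entropy in each subcode, and returns to $\mathcal C_F$ by conditioning and averaging. It then optimizes over the level. We avoid these steps by never fixing the other inputs. We simply count their possible values together with those of the read symbols.

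\emph{Scope and contributions:} The model is that of \cite{GCT}: arbitrary codes over a common finite alphabet, a bijective conversion map, and read and unchanged positions that do not depend on the data.
\begin{itemize}
 \item We prove \eqref{eq:intro} by one count (Lemma~\ref{lem:count}), and then every assertion of \cite[Theorem~2]{GCT} (Theorem~\ref{thm:main}). Only basic properties of entropy are assumed. Table~\ref{tab} compares the known proofs.
 \item We obtain the bounds on unchanged symbols in \cite[Lemmas~6--8]{GCT} in the same way.
 \item We show that entropy can be replaced by the logarithm of a cardinality in \eqref{eq:intro}. This never weakens the bound and can improve it by an arbitrarily large amount.
\end{itemize}
The theorem is due to \cite{GCT}. Deleting coordinates and counting the remaining words is the method of Singleton \cite{singleton}. Our contribution is to apply it to the whole final code.

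\begin{table}[t]
\centering
\caption{Proofs of the bound on read symbols}\label{tab}
\renewcommand{\arraystretch}{1.25}
\begin{tabularx}{\textwidth}{llX}
\toprule
Proof & Codes and map & Steps leading to the bound\\
\midrule
\cite{GJK} & Linear & Pass to a subcode, prove a bound for each GHW index, and optimize.\\
\cite{GGCTKa,GGCTKb} & Linear & Prove a cut-set inequality, pass to a subcode, and compare it with $\mathcal C_F$.\\
\cite{GCT} & Arbitrary & Partition into subcodes, prove a bound for each real level, condition and average, and optimize.\\
Lemma~\ref{lem:count} & Arbitrary & Count the words in one projection of $\mathcal C_F$.\\
\bottomrule
\end{tabularx}
\end{table}

\emph{Organization:} Section~\ref{sec:pre} fixes the notation and the model. Section~\ref{sec:unch} treats unchanged symbols. Section~\ref{sec:read} proves the main theorem and does not depend on Section~\ref{sec:unch}. Section~\ref{sec:comp} discusses the linear case and the stronger bound, and Section~\ref{sec:conc} concludes.

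\section{Preliminary}\label{sec:pre}

Write $[a]=\{1,\ldots,a\}$ and $(x)^+=\max\{0,x\}$. All codes are over one alphabet of size $q\ge2$, and logarithms and entropies are in base $q$. An $(n,M)_q$ code $\mathcal C$ is any set of $M$ words of length $n$. For a set $J$ of coordinates, $J^c$ is its complement and $\mathcal C|_J$ is the set of restrictions of codewords to $J$. We write $X$ for a uniformly random codeword and $X_J$ for its restriction. Since $X_J$ takes values in $\mathcal C|_J$, we have $H(X_J)\le\log|\mathcal C|_J|\le|J|$.

\subsection{Entropy/Length Profiles}

\begin{definition}[\cite{RB,GCT}]\label{def:elp}
The ELP of an $(n,M)_q$ code $\mathcal C$ and its inverse are
\begin{align*}
 h_j(\mathcal C)&=\max_{|J|=j}H(X_J\mid X_{J^c}), &&0\le j\le n,\\
 \delta_r(\mathcal C)&=\min\{j: h_j(\mathcal C)\ge r\}, &&0\le r\le\log M,
\end{align*}
where $j$ is an integer and $r$ is real.
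\end{definition}

Here $h_0=0$ and $h_n=\log M$, so $\delta_r$ is well defined. It is denoted by $\delta_r^{\mathrm{ELP}}$ in \cite{GCT}. The chain rule gives $H(X_J\mid X_{J^c})=\log M-H(X_{J^c})$. Hence, for every $J$,
\begin{equation}\label{eq:proj}
 h_{|J|}(\mathcal C)\ge\log M-H(X_{J^c})\ge\log M-\log\bigl|\mathcal C|_{J^c}\bigr|.
\end{equation}

The following lemma restates \cite[Lemma~3]{RB}. We include a proof to keep the paper self-contained.

\begin{lemma}\label{lem:lip}
For every code $\mathcal C$ of length $n$ and all $a,b\in\{0,\ldots,n\}$,
\[
 h_a(\mathcal C)\le h_b(\mathcal C)+(a-b)^+.
\]
\end{lemma}

\begin{IEEEproof}
Let $J$ attain $h_a$, and choose $K$ of size $b$ that contains $J$ or is contained in $J$. Then $K^c\subseteq J^c\cup(J\setminus K)$ and $|J\setminus K|=(a-b)^+$, so $H(X_{K^c})\le H(X_{J^c})+(a-b)^+$. Subtracting both sides from $\log M$ gives $h_b\ge h_a-(a-b)^+$.
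\end{IEEEproof}

In particular, $h_a\le a$ and the ELP is nondecreasing. Thus
\begin{equation}\label{eq:inv}
 \delta_r(\mathcal C)\le a\quad\Longleftrightarrow\quad r\le h_a(\mathcal C).
\end{equation}

\subsection{Merge Conversion}

\begin{definition}[\cite{MR22,GCT}]\label{def:conv}
A convertible code $(\mathcal C_{\mathbf I},\mathcal C_F,\sigma)$ is given by $(n_{I_i},M_{I_i})_q$ codes $\mathcal C_{I_i}$ with $M_{I_i}\ge2$ for $i\in[t]$, an $(n_F,M_F)_q$ code $\mathcal C_F$, and a bijection
\[
 \sigma:\mathcal C_{I_1}\times\cdots\times\mathcal C_{I_t}\to\mathcal C_F .
\]
The initial codes have disjoint coordinate sets. The $i$th of them has a set $\mathcal U_i$ of unchanged coordinates and a set $\mathcal R_i$ of read coordinates, which may intersect. Put $\mathcal U=\bigsqcup_i\mathcal U_i$ and $\mathcal R=\bigsqcup_i\mathcal R_i$. The final coordinates are $\mathcal U\sqcup\mathcal W$, and there is a map $\psi$ such that every input $\mathbf c=(\mathbf c_1,\ldots,\mathbf c_t)$ satisfies
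\begin{equation}\label{eq:model}
 \sigma(\mathbf c)|_{\mathcal U}=\mathbf c|_{\mathcal U},\qquad
 \sigma(\mathbf c)|_{\mathcal W}=\psi(\mathbf c|_{\mathcal R}).
\end{equation}
\end{definition}

Let $k_i=\log M_{I_i}$ and $k_F=\log M_F=\sum_ik_i$. For $I\subseteq[t]$, let $k_{-I}=\sum_{j\notin I}k_j$, and abbreviate $k_{-\{i\}}$ to $k_{-i}$. These numbers need not be integers. From now on, complements are taken in $\mathcal U\sqcup\mathcal W$.

\section{Bounds on Unchanged Symbols}\label{sec:unch}

The following lemma contains \cite[Lemmas~6--8]{GCT}, apart from the trivial bound $|\mathcal U_i|\le n_{I_i}$. For $\mathbf v\in\mathcal C_{I_i}$, let $\mathcal C_{i,\mathbf v}=\{\sigma(\mathbf c):\mathbf c_i=\mathbf v\}$.

\begin{lemma}\label{lem:unch}
Let $(\mathcal C_{\mathbf I},\mathcal C_F,\sigma)$ be a convertible code. For every nonempty $I\subseteq[t]$, every $i\in[t]$, and every $\mathbf v\in\mathcal C_{I_i}$,
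\[
 \sum_{j\in I}|\mathcal U_j|\le n_F-\delta_{k_{-I}}(\mathcal C_F),
 \qquad
 |\mathcal U_i|\le n_F-\delta_{k_{-i}}(\mathcal C_{i,\mathbf v}).
\]
\end{lemma}

\begin{IEEEproof}
Let $T=\bigsqcup_{j\in I}\mathcal U_j$. The word $\sigma(\mathbf c)|_T$ is determined by $(\mathbf c_j)_{j\in I}$, so it has at most $q^{k_F-k_{-I}}$ values. By \eqref{eq:proj}, $h_{n_F-|T|}(\mathcal C_F)\ge k_{-I}$, which is the first claim. The code $\mathcal C_{i,\mathbf v}$ has $q^{k_{-i}}$ words, and its projection on $\mathcal U_i$ has one. By \eqref{eq:proj}, $h_{n_F-|\mathcal U_i|}(\mathcal C_{i,\mathbf v})\ge k_{-i}$, which is the second.
\end{IEEEproof}

\section{Bounds on Read Symbols}\label{sec:read}

\subsection{The Counting Bound}

\begin{lemma}\label{lem:count}
Let $(\mathcal C_{\mathbf I},\mathcal C_F,\sigma)$ be a convertible code. For every $i\in[t]$,
\begin{equation}\label{eq:count}
 \bigl|\mathcal C_F|_{\mathcal U_i^c}\bigr|\le q^{\,k_{-i}+|\mathcal R_i|},
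\end{equation}
and consequently $|\mathcal R_i|\ge k_i-h_{|\mathcal U_i|}(\mathcal C_F)$.
\end{lemma}

\begin{IEEEproof}
By \eqref{eq:model}, the symbols of $\sigma(\mathbf c)$ outside $\mathcal U_i$ are determined by $(\mathbf c_j)_{j\ne i}$ and $\mathbf c_i|_{\mathcal R_i}$. These have $q^{k_{-i}}$ and at most $q^{|\mathcal R_i|}$ possible values, respectively. As $\sigma$ is onto, \eqref{eq:count} follows. Now \eqref{eq:proj} with $J=\mathcal U_i$ gives
\[
 h_{|\mathcal U_i|}(\mathcal C_F)\ge k_F-k_{-i}-|\mathcal R_i|=k_i-|\mathcal R_i|. \IEEEQEDhereeqn
\]
\end{IEEEproof}

Since $|\mathcal R_i|$ is a nonnegative integer, this proves \eqref{eq:intro}.

\subsection{The Threshold Form}

The rest of \cite[Theorem~2]{GCT} says that two other expressions equal the right side of \eqref{eq:intro}. The second is the bound of \cite[Lemma~10]{GCT}, which is thus also reproved here.

\begin{theorem}\label{thm:main}
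Let $(\mathcal C_{\mathbf I},\mathcal C_F,\sigma)$ be a convertible code and let $i\in[t]$. Put $u=|\mathcal U_i|$ and
\begin{align*}
 \theta_i&=\sup\{r\in[0,k_i]:\delta_r(\mathcal C_F)\le u\},\\
 g_i(r)&=\bigl\lfloor k_i-r-(u-\delta_r(\mathcal C_F)+1)^+\bigr\rfloor+1,\qquad 0<r\le k_i,\\
 N&=\max\bigl\{0,\lceil k_i-h_u(\mathcal C_F)\rceil\bigr\}.
\end{align*}
Then
\begin{equation}\label{eq:main}
 |\mathcal R_i|\ \ge\ N\ =\ \lceil k_i-\theta_i\rceil\ =\ \max\Bigl\{0,\ \lceil k_i-u\rceil,\ \max_{0<r\le k_i}g_i(r)\Bigr\}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
We omit the argument $\mathcal C_F$. Lemma~\ref{lem:count} gives $|\mathcal R_i|\ge N$. By \eqref{eq:inv}, $\theta_i=\min\{k_i,h_u\}$, which gives the first equality.

No term in the last maximum exceeds $N$. For $\lceil k_i-u\rceil$, this follows from $h_u\le u$. For $0<r\le k_i$, we have $\delta_r\ge1$ and $h_{\delta_r-1}<r$, so Lemma~\ref{lem:lip} gives $h_u<r+(u-\delta_r+1)^+$. Hence $g_i(r)-1<k_i-h_u\le N$, and $g_i(r)\le N$ because both are integers.

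Some term equals $N$. This is clear if $N=0$. Otherwise, $r=k_i-N+1$ satisfies $h_u<r\le k_i$. Then $\delta_r>u$ by \eqref{eq:inv}, so $g_i(r)=\lfloor k_i-r\rfloor+1=N$.
\end{IEEEproof}

\begin{remark}
The combination of $h_{\delta_r-1}<r$ with bounded increments appears in \cite{GCT} for the range $r\le\theta_i$. In the form of Lemma~\ref{lem:lip} it covers all $r$ at once. The explicit maximizer replaces the limit $r\downarrow\theta_i$ taken there.
\end{remark}

\section{Comparison with Earlier Bounds}\label{sec:comp}

This section is not needed for Theorem~\ref{thm:main}.

\subsection{Linear Codes}

Suppose that all the codes are linear. Then $X_{J^c}$ is uniform on $\mathcal C_F|_{J^c}$, so $H(X_J\mid X_{J^c})$ is the dimension of the subcode of $\mathcal C_F$ supported in $J$. Let $d_j$ be the $j$th GHW of $\mathcal C_F$, that is, the least support size of a $j$-dimensional subcode, with $d_0=0$. It follows that $h_u(\mathcal C_F)=\max\{j:d_j\le u\}$, and Theorem~\ref{thm:main} becomes
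\[
 |\mathcal R_i|\ge k_i-\max\{j\le k_i:d_j\le|\mathcal U_i|\}.
\]
This is the bound of \cite{GJK}. For linear $\sigma$, it also follows from \cite[Proposition~3]{GGCTKa} by selecting one initial code and all of its unchanged nodes. That derivation is the closest to ours in avoiding an optimization. It estimates a dimension in the subcode where the other inputs vanish, and reaches $\mathcal C_F$ through monotonicity under inclusion. Lemma~\ref{lem:count} needs neither step.

\subsection{A Cardinality Form}

Inequality \eqref{eq:count} does not involve entropy. For an $(n,M)_q$ code $\mathcal C$, define
\[
 \kappa_j(\mathcal C)=\log M-\min_{|J|=j}\log\bigl|\mathcal C|_{J^c}\bigr|.
\]
Profiles based on cardinalities have been used before in the study of trellis complexity \cite{LV}. By \eqref{eq:proj}, $\kappa_j(\mathcal C)\le h_j(\mathcal C)$, and equality holds for linear codes. The next bound is therefore at least as strong as \eqref{eq:intro}.

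\begin{corollary}\label{cor:card}
Let $(\mathcal C_{\mathbf I},\mathcal C_F,\sigma)$ be a convertible code. For every $i\in[t]$,
\[
 |\mathcal R_i|\ge\max\bigl\{0,\lceil k_i-\kappa_{|\mathcal U_i|}(\mathcal C_F)\rceil\bigr\}.
\]
\end{corollary}

\begin{IEEEproof}
By \eqref{eq:count}, $\kappa_{|\mathcal U_i|}(\mathcal C_F)\ge k_F-k_{-i}-|\mathcal R_i|=k_i-|\mathcal R_i|$.
\end{IEEEproof}

\begin{example}
Let $q=t=2$, $s\ge1$, $m=2^s$, and $\mathcal C_{I_1}=\mathcal C_{I_2}=\{0,1\}^m$. Let $w(\mathbf x)\in\{0,1\}^{m-s}$ be the last $m-s$ bits of $\mathbf x$ if its first $s$ bits are zero, and the zero word otherwise. Let $\sigma(\mathbf x,\mathbf y)$ consist of the unchanged words $\mathbf x$ and $\mathbf y$, followed by $m+1$ written copies of $(w(\mathbf x),w(\mathbf y))$. Let $\mathcal C_F$ be the image of $\sigma$. Then $k_1=|\mathcal U_1|=m$ and $k_F=2m$.

Deleting any $m$ final coordinates leaves one copy of $(w(\mathbf x),w(\mathbf y))$ intact, and this pair takes $2^{2(m-s)}$ values. Hence $\kappa_m(\mathcal C_F)\le2s$, and Corollary~\ref{cor:card} gives $|\mathcal R_1|\ge m-2\log_2m$.

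For uniform $\mathbf x$, conditioning on whether its first $s$ bits vanish shows that $H(w(\mathbf x))\le1+2^{-s}(m-s)\le2$. Thus $H(X_{\mathcal U_1^c})=m+H(w(\mathbf x))\le m+2$, and $h_m(\mathcal C_F)\ge m-2$. The right side of \eqref{eq:intro} is therefore at most $2$. The gap between the two bounds tends to infinity with $s$.
\end{example}

\section{Conclusion}\label{sec:conc}

In a bijective merge conversion with fixed read and unchanged positions, the final symbols outside $\mathcal U_i$ take at most $q^{k_{-i}+|\mathcal R_i|}$ joint values. The ELP read bound of \cite{GCT} follows from this count and the fact that entropy is at most the logarithm of the number of values. Its equivalent forms follow from the bounded increments of the ELP. Keeping the count itself gives a bound that coincides with the ELP bound for linear final codes and can be much stronger for nonlinear ones.

\end{document}
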